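# Finite Termination of Hybrid Methods for Mathematical Programs with Complementarity Constraints under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of an exact B-stationary point of a mathematical program with complementarity constraints (MPCC) from finitely many exactly solved nonlinear programs. The hybrid approach of Lin and Fukushima needs the MPCC-LICQ, and either asymptotically weak nondegeneracy or a finiteness assumption on the solver. Its termination also depends on which stationary point the solver returns. We give a hybrid algorithm that needs none of these conditions. For $C^2$ data, bounded smoothing iterates and a level-bounded penalty function, it terminates whenever a local error bound holds on the feasible set. The solver may return any stationary point that does not increase the objective and passes one eigenvalue test. The subproblems always satisfy the Mangasarian–Fromovitz condition, but their size may grow exponentially. A modification keeps the size linear, under a piecewise error bound and a stronger second-order requirement on the solver. An example with $C^\infty$ data shows that solving branch programs alone does not guarantee termination.

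**Key Words.** mathematical program with complementarity constraints, B-stationarity, finite termination, error bound, identification function, second-order necessary condition.

## 1 Introduction

The subject of this paper is the problem

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0,
\end{aligned}\tag{P}
$$

where $f$, $g$, $h$ and $G,H:\Re^n\to\Re^m$ are twice continuously differentiable on $\Re^n$, and $m\ge1$. Standard constraint qualifications fail for (P); see [12] for background and applications. Smoothing methods [7] therefore work with an infinite sequence of regular problems $(P_\epsilon)$, in which complementarity is replaced by $G_i>0$, $H_i>0$, $G_iH_i=\epsilon^2$.

Lin and Fukushima [11] proposed to make this process finite by identifying the active sets. Their main result [11, Theorem 3.5] assumes that stationary points $z^k$ of $(P_{\epsilon_k})$ converge to a point $z^*$ satisfying the MPCC-LICQ. It also assumes *asymptotically weak nondegeneracy*: the ratio $G_i(z^k)/H_i(z^k)$ stays bounded away from $0$ and $\infty$ whenever $G_i(z^*)=H_i(z^*)=0$. A threshold rule then finds the active sets of $z^*$. Finite termination follows if $z^*$ is B-stationary and the program defined by these sets returns $z^*$. Two variants avoid nondegeneracy, but assume that each subproblem yields finitely many different answers and that $z^*$ is among them. The paper ends by asking for an identification function that works under weaker conditions.

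Later work removed some of these assumptions. Izmailov and Solodov [9] identify the active sets under the MPCC-LICQ and second-order sufficiency. Anitescu, Tseng and Wright [1] obtain finite termination from exact second-order points of an elastic-mode problem, again under the MPCC-LICQ. They reach strongly stationary points, which need not exist without that condition [17]. The closest result is that of Nurkanović and Leyffer [14], who alternate branch programs with linear programs with complementarity constraints. They prove finite termination under the MPCC-MFCQ and an assumption of uniform sufficient decrease for the branch solver; see also the account in [3]. B-stationarity of limit points is obtained in [10] for bound constraints, and in [3] under the MPCC-LICQ.

We prove finite termination with a local error bound as the only constraint qualification. This condition follows from the MPCC-MFCQ and holds for all affine constraints. We assume no nondegeneracy, second-order sufficiency, finiteness of solver outputs or sufficient decrease. We do assume boundedness conditions and exact solutions of the subproblems, and the solver must meet a weak second-order condition that holds at every local minimizer. The algorithm stops within $k_0+2^m$ iterations, where $k_0$ iterations bring the smoothing parameter below a threshold that does not depend on the solver (Theorems 3.1 and 3.2). If $z^*$ is a strict local minimizer and an isolated B-stationary point, and the solver stays near it, the algorithm also identifies the active sets of $z^*$ (Theorem 3.3).

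The new ingredient is a subproblem that treats several branches at once. It combines known devices: exact penalties [12, 18], the Moreau envelope [13], simplex weights for a pointwise minimum (see, e.g., [20]), and a squared Lagrangian gradient in the objective [5]. The threshold rule comes from [6, 11], and the idea of examining all nearly active pieces appears in [15].

Section 2 fixes the terminology. Section 3 presents the algorithm and two modifications, with their analysis. Section 4 explains by examples why new subproblems are needed, and compares the algorithms. Throughout, $\mathcal F$ is the feasible set of (P), $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, $\mathbf 1$ is the vector of ones, and $\Delta$ is a unit simplex of the appropriate dimension. The columns of $\nabla c$ are the gradients of the components of $c$.

## 2 Preliminaries

For $z\in\mathcal F$, put

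$$
\alpha(z):=\{i\mid G_i(z)>0\},\quad \beta(z):=\{i\mid G_i(z)=H_i(z)=0\},\quad \gamma(z):=\{i\mid H_i(z)>0\}.
$$

A *branch* is a set $I\subseteq\{1,\dots,m\}$. Let $c^I$ be the vector function with components

$$
0,\quad g_l,\quad \pm h_l,\quad -G_i,\quad -H_i,\quad H_i\ (i\in I),\quad G_i\ (i\notin I).
$$

Define $r_I:=\max_j c^I_j\ge0$ and $\mathcal F_I:=\{z\mid r_I(z)=0\}$. Then $\mathcal F$ is the union of the sets $\mathcal F_I$. A feasible $z$ lies in $\mathcal F_I$ exactly when $\alpha(z)\subseteq I\subseteq\alpha(z)\cup\beta(z)$. The residual of (P) is

$$
r(z):=\min_I r_I(z)=\max_{l,l',i}\big\{g_l(z),\ |h_{l'}(z)|,\ |\min\{G_i(z),H_i(z)\}|\big\}.
$$

The minimum is attained at $I(z):=\{i\mid H_i(z)\le G_i(z)\}$. Every feasible point of $(P_\epsilon)$ satisfies $r(z)\le\epsilon$.

**Definition 2.1** A point $z\in\mathcal F$ is *B-stationary* if $\nabla f(z)^Td\ge0$ for all $d$ in the tangent cone of $\mathcal F$ at $z$. It is *piecewise stationary* if, for each $I$ with $z\in\mathcal F_I$, there is $\lambda\ge0$ such that

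$$
\nabla f(z)+\nabla c^I(z)\lambda=0,\qquad \lambda^Tc^I(z)=0. \tag{2.1}
$$

Piecewise stationarity implies B-stationarity. Indeed, a tangent vector $d$ of $\mathcal F$ is tangent to some $\mathcal F_I$ containing $z$. Hence $\nabla c^I_j(z)^Td\le0$ for the active components, and (2.1) gives $\nabla f(z)^Td\ge0$.

**Definition 2.2** The *error bound* holds at $z^*\in\mathcal F$ if, for some $\kappa$, we have $\operatorname{dist}(z,\mathcal F)\le\kappa r(z)$ for all $z$ near $z^*$. The *piecewise error bound* holds at $z^*$ if, for some $\kappa$, we have $\operatorname{dist}(z,\mathcal F_I)\le\kappa r_I(z)$ for all $z$ near $z^*$ and all $I$ with $z^*\in\mathcal F_I$.

The MPCC-LICQ and MPCC-MFCQ are the usual LICQ and MFCQ for the program in which the $G_i$ and $H_i$ vanishing at $z^*$ are treated as equality constraints. Either implies the MFCQ for every branch through $z^*$, and hence the piecewise error bound [16]. Affine constraints also satisfy the piecewise error bound [8].

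The piecewise error bound implies the error bound, because $z^*\in\mathcal F_{I(z)}$ for $z$ near $z^*$. The converse fails. For $G=z_1$, $H=z_2$ and $h=z_1-z_2-z_3^2$, we have $|z_2|\le2r(z)$ and $|z_1-z_3^2|\le3r(z)$, so the error bound holds. However, $\mathcal F_\emptyset=\{0\}$ and $r_\emptyset(0,0,t)=t^2$.

**Lemma 2.1** *Let $K$ be compact. If the error bound holds at all points of $K\cap\mathcal F$, there are $\kappa,\delta>0$ such that $\operatorname{dist}(z,\mathcal F)\le\kappa r(z)$ whenever $z\in K$ and $r(z)\le\delta$. Under the piecewise error bound, the same is true for every pair $(\mathcal F_I,r_I)$.*

*Proof:* Otherwise there are $z^j\in K$ with $r(z^j)\le1/j$ and $\operatorname{dist}(z^j,\mathcal F)>j\,r(z^j)$. The error bound then fails at an accumulation point, which lies in $K\cap\mathcal F$. The same argument applies to each of the finitely many branches. $\square$

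## 3 Hybrid Algorithms with Finite Termination

### 3.1 A regular subproblem for several branches

Let $\mathcal W$ be a nonempty set of branches and let $\epsilon\in(0,1]$. Put

$$
\eta:=\epsilon^{1/2},\qquad \tau:=\epsilon^{1/4},\qquad \omega:=\epsilon/|\mathcal W|.
$$

The variables of the subproblem are $x=\big(z,\theta,(y_I,s_I,\lambda_I)_{I\in\mathcal W}\big)$. Define

$$
\begin{aligned}
V_I&:=\eta f(y_I)+s_I+\tfrac1{2\tau}\|y_I-z\|^2,\\
R_I&:=y_I-z+\tau\big(\eta\nabla f(y_I)+\nabla c^I(y_I)\lambda_I\big),\\
\Gamma_I&:=s_I-\lambda_I^Tc^I(y_I)+\tfrac1{2\tau}\|R_I\|^2,
\end{aligned}
$$

and consider

$$
\begin{aligned}
\min\quad&\Psi(x):=\sum_{I\in\mathcal W}\theta_IV_I+\omega\sum_{I\in\mathcal W}\Gamma_I\\
\text{s.t.}\quad&c^I(y_I)\le s_I\mathbf 1,\quad \|y_I-z\|^2\le1,\quad \lambda_I\in\Delta\qquad(I\in\mathcal W),\\
&\theta\in\Delta.
\end{aligned}\tag{3.1}
$$

The weights $\theta$ select a branch. The gap $\Gamma_I$ forces $y_I$ to be a proximal point of $\eta f+r_I$ even when $\theta_I=0$, and it exerts no force on $z$ once this is achieved. The objective is continuously differentiable, and is a polynomial in $(z,\theta)$.

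Given $w$ with $r(w)\le\epsilon$ and $I(w)\in\mathcal W$, define a feasible starting point $x(w)$ as follows. Set $z=y_I=w$ and $s_I=r_I(w)$. Let $\lambda_I$ be the unit vector of a largest component of $c^I(w)$, and let $\theta$ be the unit vector of $I(w)$.

**Definition 3.1** A point $x$ is *admissible* if

(a) it is a KKT point of (3.1) with $\Psi(x)\le\Psi(x(w))$;

(b) in case $\|y_I-z\|<1$ for all $I$, the Hessian of $\Psi$ with respect to $(z,\theta)$ is positive semidefinite on

$$
T:=\Big\{(d,\vartheta)\ \Big|\ \sum_I\vartheta_I=0,\ \ \vartheta_I=0\text{ whenever }\theta_I=0\Big\}.
$$

Condition (b) involves no multipliers and is checked by one eigenvalue computation. It is the weak second-order necessary condition of [7, 11], restricted to directions along which all active constraints are constant.

**Lemma 3.1** (i) *The MFCQ holds at every feasible point of (3.1). Every local minimizer $x$ with $\Psi(x)\le\Psi(x(w))$ is admissible.*

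(ii) *For every compact $K_0$ there is a constant $C\ge1$, independent of $\epsilon$ and $\mathcal W$, with the following property. If $w\in K_0$, $x$ is feasible and $\Psi(x)\le\Psi(x(w))$, then*

$$
\Psi(x)\le\eta\big(f(w)+C\eta\big),\tag{3.2}
$$

*and some $y\in z+\mathbb B$ satisfies*

$$
f(y)+\frac{r(y)}{\eta}+\frac{\|y-z\|^2}{2\tau\eta}\le f(w)+C\eta.\tag{3.3}
$$

(iii) *The feasible points with $\Psi(x)\le\Psi(x(w))$ and $z$ in a given compact set form a compact set.*

*Proof:* (i) The equality constraints involve disjoint groups of variables. Keep $z$ fixed, move each $y_I$ towards $z$, move $\theta$ and each $\lambda_I$ towards the barycenter of its simplex, and increase each $s_I$ fast enough. This direction verifies the MFCQ, so local minimizers are KKT points. In the case described in (b), small steps along $\pm(d,\vartheta)\in T$ are feasible. Hence (b) holds at local minimizers.

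(ii) Let $L$ bound the gradients of $f$ and of all $c^I_j$ on $K_0$. At $x(w)$ we have $\Gamma_I\le2\tau L^2\le2L^2$ and $\sum\theta_IV_I\le\eta f(w)+\epsilon$. This gives (3.2) with $C=1+2L^2$. At a feasible point, $\Gamma_I\ge0$ and $s_I\ge r(y_I)$. Thus $\Psi(x)\ge V_I$ for some $I$, and $y=y_I$ satisfies (3.3).

(iii) The set is closed, and all variables other than the $s_I\ge0$ are bounded. Therefore the $V_I$ are bounded below. It follows that each $\Gamma_I$, and so each $s_I$, is bounded above. $\square$

The next lemma is the key to the analysis. It turns local conditions on (3.1) into a comparison with all points of a ball, on all branches of $\mathcal W$.

**Lemma 3.2** *Let $K$ be compact, and let $L$ bound the gradients and Hessians of $f$ and of all $c^I_j$ on $K+\mathbb B$. Suppose that $4L\tau\le1$ and that $x$ is admissible with $z\in K$. Then:*

(i) *for each $I\in\mathcal W$, we have $\Gamma_I=0$, and $y_I$ is the unique minimizer over $z+\mathbb B$ of*

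$$
q_I(y):=\eta f(y)+r_I(y)+\tfrac1{2\tau}\|y-z\|^2;
$$

(ii) *for all $I\in\mathcal W$ and $y\in z+\mathbb B$,*

$$
\eta f(z)+r(z)\le\Psi(x)\le q_I(y).\tag{3.4}
$$

*Proof:* (i) Fix $I$ and drop it from the notation, so that $\theta$ means $\theta_I$. Put $\ell:=\eta f+\lambda^Tc$ and $B:=\nabla^2\ell(y)$. Then $\tau\|\nabla\ell(y)\|\le\frac12$ and $\tau\|B\|\le\frac12$.

Stationarity in $s$ shows that the multiplier of $c(y)\le s\mathbf 1$ has the form $(\theta+\omega)\mu$ with $\mu\in\Delta$. By complementary slackness, $\mu^Tc(y)=s$, so $s=r_I(y)$. Let $\nu/2\ge0$ be the multiplier of the ball constraint. Stationarity in $y$ reads

$$
\theta\Big(\eta\nabla f+\frac{y-z}{\tau}\Big)+\omega\Big(\frac R\tau+BR-\nabla c\,\lambda\Big)+(\theta+\omega)\nabla c\,\mu+\nu(y-z)=0.
$$

Since $\eta\nabla f+(y-z)/\tau=R/\tau-\nabla c\,\lambda$, this becomes

$$
(\theta+\omega)\Big(\nabla c\,(\mu-\lambda)+\frac R\tau\Big)+\omega BR+\nu(y-z)=0.\tag{3.5}
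$$

The gradient of $\Psi$ with respect to $\lambda$ is $\omega(\nabla c^TR-c)$. Testing stationarity over $\Delta$ with the point $\mu$ gives

$$
R^T\nabla c\,(\mu-\lambda)\ge c^T(\mu-\lambda)=s-\lambda^Tc.\tag{3.6}
$$

If $\nu>0$, then $\|y-z\|=1$ and $R^T(y-z)\ge1-\tau\|\nabla\ell(y)\|>0$. So $\nu R^T(y-z)\ge0$ in every case. Multiply (3.5) by $R^T$ and use (3.6) and $\tau\|B\|\le\frac12$. We obtain

$$
0\ge(\theta+\omega)\Big(s-\lambda^Tc+\frac{\|R\|^2}{\tau}\Big)-\frac{\omega}{2\tau}\|R\|^2\ge(\theta+\omega)\Gamma.
$$

Hence $\Gamma=0$, that is, $R=0$ and $\lambda^Tc(y)=s$. In particular, $\|y-z\|\le\frac12$ and $\nu=0$.

The function $\ell+\frac1{2\tau}\|\cdot-z\|^2$ is strongly convex on $z+\mathbb B$, and its gradient at $y$ is $R/\tau=0$. It is a lower bound for $q_I$ and agrees with $q_I$ at $y$. This proves (i), and shows that $V_I=q_I(y_I)$.

(ii) By (i), all ball constraints are inactive and all $R_I$ vanish. Stationarity in $z$ gives $z=\sum_I\theta_Iy_I$. Stationarity in $\theta$ gives $V_I=\min_JV_J$ whenever $\theta_I>0$. Thus $\Psi(x)=\min_JV_J$, which is the second inequality in (3.4).

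Let $\theta_I,\theta_J>0$ with $I\ne J$. Apply Definition 3.1(b) with $\vartheta_I=t$, $\vartheta_J=-t$, and the other components of $\vartheta$ equal to zero. This yields

$$
(1+\epsilon)\|d\|^2+2t\,(y_J-y_I)^Td\ge0\qquad\text{for all }d\in\Re^n,\ t\in\Re.
$$

Therefore $y_I=y_J$. So $y_I=z$ whenever $\theta_I>0$, and for such $I$ we get $\Psi(x)=\eta f(z)+r_I(z)\ge\eta f(z)+r(z)$. $\square$

### 3.2 The basic hybrid algorithm

**Algorithm A:**

**Step 0:** Choose $\sigma\in(0,1)$ and a sequence $\epsilon_k\downarrow0$ in $(0,1]$. Put $\mathcal W_{-1}=\mathcal N^{-1}=\emptyset$ and $k:=0$.

**Step 1:** Find $z^k$ with $r(z^k)\le\epsilon_k$, for instance a stationary point of $(P_{\epsilon_k})$. Put $\mathcal W_k:=\mathcal W_{k-1}\cup\mathcal N^{k-1}\cup\{I(z^k)\}$.

**Step 2:** Compute an admissible point $x^k$ of (3.1) for $(\epsilon,\mathcal W,w)=(\epsilon_k,\mathcal W_k,z^k)$, and call its $z$-component $\hat z^k$. If none exists, put $\mathcal N^k:=\emptyset$ and go to Step 4.

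**Step 3:** With $\rho_k:=r(\hat z^k)^\sigma$, put

$$
\alpha^k:=\{i\mid G_i(\hat z^k)>\rho_k\ge H_i(\hat z^k)\},\qquad
\gamma^k:=\{i\mid H_i(\hat z^k)>\rho_k\ge G_i(\hat z^k)\}.
$$

Let $\beta^k$ consist of the remaining indices, and put $\mathcal N^k:=\{I\mid\alpha^k\subseteq I\subseteq\alpha^k\cup\beta^k\}$. Stop if

$$
r(\hat z^k)=0,\qquad \mathcal N^k\subseteq\mathcal W_k,\qquad y_I=\hat z^k\ \text{ and }\ \Gamma_I=0\ \text{ for all }I\in\mathcal N^k.\tag{3.7}
$$

**Step 4:** Increase $k$ by one and return to Step 1.

The test (3.7) is a valid certificate without any assumption. If it holds, then $(\alpha^k,\beta^k,\gamma^k)$ are the exact index sets of $\hat z^k$, and $\mathcal N^k$ consists of all branches through $\hat z^k$. For each such branch, $\Gamma_I=0$ and $y_I=\hat z^k$ show that $\lambda_I/\eta$ satisfies (2.1). Hence $\hat z^k$ is piecewise stationary.

**Theorem 3.1** *Let $K_0$ and $K$ be compact, and let the error bound hold at each point of $K\cap\mathcal F$. There is $\bar\epsilon>0$, depending only on (P), $K_0$, $K$ and $\sigma$, such that the following statements hold at every iteration with $\epsilon_k\le\bar\epsilon$, $z^k\in K_0$ and $\hat z^k\in K$:*

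(i) *if $\bar z$ is a feasible point nearest to $\hat z^k$, every branch through $\bar z$ belongs to $\mathcal N^k$;*

(ii) *if $\mathcal N^k\subseteq\mathcal W_k$, then (3.7) holds, so $\hat z^k$ is B-stationary and its index sets are $\alpha^k,\beta^k,\gamma^k$.*

*Consequently, (3.7) fails at no more than $2^m-1$ of these iterations.*

*Proof:* Take $\kappa,\delta$ from Lemma 2.1, $C$ from Lemma 3.1 and $L$ from Lemma 3.2. Require $4L\bar\epsilon^{1/4}\le1$. Write $z=\hat z^k$ and $t=r(z)$. By (3.2) and (3.4),

$$
t\le C'\eta,\qquad C':=C+\max_{K_0}f-\min_Kf.\tag{3.8}
$$

Since $\eta/\tau=\epsilon^{1/4}$, we can choose $\bar\epsilon$ so small that (3.8) implies

$$
t\le\delta,\qquad \kappa t\le1,\qquad L\kappa t\le t^\sigma,\qquad \eta L\kappa+\frac{\kappa^2t}{2\tau}<1.\tag{3.9}
$$

In particular, a nearest feasible point $\bar z$ satisfies $\|\bar z-z\|\le\kappa t\le1$.

(i) For $i\in\alpha^k$ we have $G_i(\bar z)>t^\sigma-L\kappa t\ge0$. Thus $\alpha^k\subseteq\alpha(\bar z)$, and likewise $\gamma^k\subseteq\gamma(\bar z)$. Every branch through $\bar z$ therefore contains $\alpha^k$ and avoids $\gamma^k$.

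(ii) By (i), some $J\in\mathcal W_k$ has $r_J(\bar z)=0$. Applying (3.4) with $I=J$ and $y=\bar z$ gives

$$
t\le\eta\big(f(\bar z)-f(z)\big)+\frac{\kappa^2t^2}{2\tau}\le\Big(\eta L\kappa+\frac{\kappa^2t}{2\tau}\Big)t.
$$

By (3.9), $t=0$. Now let $I\in\mathcal W_k$ be any branch through $z$. Then $q_I(z)=\eta f(z)$, so (3.4) shows that $z$ minimizes $q_I$ over $z+\mathbb B$. Lemma 3.2(i) gives $y_I=z$ and $\Gamma_I=0$. Since $\mathcal N^k$ is now the set of branches through $z$, this proves (3.7).

Finally, by (ii), each failure of (3.7) adds a new branch to the nonempty working set. There are only $2^m$ branches. $\square$

Theorem 3.1(i) is the reason why nondegeneracy is not needed. The threshold rule does not have to find the degenerate indices of an unknown limit. It only has to retain the branches of a nearest feasible point.

**Theorem 3.2** *Suppose that the points $z^k$ lie in a compact set $K_0$, that $f+Mr$ has bounded level sets for some $M>0$, and that the error bound holds at every point of $\mathcal F$. Then there is $\bar\epsilon>0$, depending only on (P), $K_0$, $M$ and $\sigma$, with the following property. If $\epsilon_{k_0}\le\bar\epsilon$, admissible points exist for all $k\ge k_0$, and Algorithm A stops at a B-stationary point within $k_0+2^m$ iterations, whichever admissible points are returned.*

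*Proof:* Put

$$
K:=\big\{y\ \big|\ f(y)+Mr(y)\le C+\max\nolimits_{K_0}f\big\}+\mathbb B.
$$

This set is compact. If $\eta\le1/M$, then (3.3) shows that every feasible $x$ with $\Psi(x)\le\Psi(x(z^k))$ has its $z$-component in $K$. By Lemma 3.1(iii) and (i), problem (3.1) has a global minimizer, which is admissible. Moreover, $\hat z^k\in K$ for every admissible choice. Now apply Theorem 3.1, with $\bar\epsilon$ reduced if necessary so that $\bar\epsilon\le M^{-2}$. $\square$

**Remark 3.1** The level set assumption can always be arranged when $\mathcal F$ is compact. Replace $f$ by $\exp f$, and append to $g$ a ball constraint that is inactive on $\mathcal F$. This changes neither the B-stationary points nor the error bounds.

**Remark 3.2** If a KKT point violates Definition 3.1(b), a short step along a direction of negative curvature in $T$ is feasible and strictly decreases $\Psi$. The solver can be restarted there. Suppose that a first-order descent solver returns only finitely many points on each subproblem, as in Assumption A1 of [11]. Then finitely many restarts produce an admissible point, so no second-order solver is needed in that case.

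We next return to the local setting of [11, Theorem 3.5] and recover the index sets of the smoothing limit itself.

**Theorem 3.3** *Run Algorithm A without stopping. Suppose that $z^k\to z^*$, that the error bound holds at $z^*$, and that $z^*$ is the unique minimizer of $f$ over $\mathcal F\cap D$ for some closed ball $D$ of positive radius centered at $z^*$.*

(i) *For large $k$, an admissible point with $z$-component in $D$ exists. Moreover, the $z$-component stays in $D$ along every continuous feasible descent path of (3.1) from $x(z^k)$.*

(ii) *If $\hat z^k\in D$ for all large $k$, then $\hat z^k\to z^*$ and (3.7) holds for all large $k$.*

(iii) *If, in addition, $z^*$ is an isolated B-stationary point, then for all large $k$,*

$$
\hat z^k=z^*,\qquad\alpha^k=\alpha(z^*),\qquad\beta^k=\beta(z^*),\qquad\gamma^k=\gamma(z^*).
$$

*Proof:* Let $S_k$ be the set of feasible points of the $k$th subproblem with $\Psi(x)\le\Psi(x(z^k))$ and $z$-component in $D$. It is compact, and it is nonempty for large $k$.

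Let $w^k$ be the $z$-component of an arbitrary point of $S_k$, and take $y^k$ as in (3.3). The values $f(y^k)$ are bounded, so $r(y^k)\to0$ and $y^k-w^k\to0$. Also $\limsup f(y^k)\le f(z^*)$. Every accumulation point of $\{w^k\}$ therefore lies in $\mathcal F\cap D$ and has objective value at most $f(z^*)$. Hence $w^k\to z^*$.

It follows that, for large $k$, no point of $S_k$ has its $z$-component on the boundary of $D$. This proves the assertion about paths. It also shows that a minimizer of $\Psi$ over $S_k$ is a local minimizer of (3.1), which completes (i).

In (ii), the same argument gives $\hat z^k\to z^*$. The error bound holds at all feasible points of a small closed ball $K$ around $z^*$. The sets $\mathcal W_k$ are eventually constant, so $\mathcal N^k\subseteq\mathcal W_k$ for large $k$, and Theorem 3.1(ii) applies. In (iii), the points $\hat z^k$ are eventually B-stationary and converge to $z^*$, so they eventually equal $z^*$. $\square$

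In case (iii), the number $\|z^k-\hat z^k\|^\sigma$ tends to zero. It eventually dominates every $|G_i(z^k)|$ and $|H_i(z^k)|$ that vanishes in the limit. These are the properties required of an identification function in [11]. Here they hold without the MPCC-LICQ, nondegeneracy or any growth rate of $f$, at the cost of solving (3.1).

### 3.3 Modified method with branch addition strategy

Step 3 may add many branches at once. The following variant adds only one, chosen from a linear model as in [14].

**Algorithm B** is Algorithm A with the following definition of $\mathcal N^k$ and stopping test. Write $z=\hat z^k$ and $t=r(z)$.

- If $t=0$, look for a branch $J$ through $z$ and a vector $d$ such that $\nabla f(z)^Td<0$ and $\nabla c^J_j(z)^Td\le0$ for all active components $j$. If there is no such pair, stop.
- If $t>0$, minimize $\|d\|_\infty$ over the pairs $(J,d)$ with $c^J(z)+\nabla c^J(z)^Td\le\frac t2\mathbf 1$. If there is no such pair, take $J=I(z)$.

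If the algorithm does not stop, put $\mathcal N^k:=\{J\}$.

Both searches are linear problems with disjunctive constraints. By Farkas' lemma, the algorithm stops exactly when $z$ is piecewise stationary. Its working sets satisfy $|\mathcal W_k|\le2k+1$.

**Theorem 3.4** *Under the assumptions of Theorem 3.1, there is $\bar\epsilon>0$ such that every iteration of Algorithm B with $\epsilon_k\le\bar\epsilon$, $z^k\in K_0$ and $\hat z^k\in K$ either stops or finds $J\notin\mathcal W_k$. Hence Theorem 3.2 also holds for Algorithm B.*

*Proof:* We keep the notation of the proof of Theorem 3.1, including (3.8). Suppose that $J\in\mathcal W_k$.

If $t=0$, the last part of that proof gives $y_J=z$ and $\Gamma_J=0$. Thus (2.1) holds for $J$, contrary to the existence of $d$.

Let $t>0$, and let $\bar J$ be a branch through $\bar z$. For small $\bar\epsilon$, Taylor's theorem gives

$$
c^{\bar J}(z)+\nabla c^{\bar J}(z)^T(\bar z-z)\le\tfrac L2\kappa^2t^2\,\mathbf 1\le\tfrac t2\mathbf 1.
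$$

So the optimal pair exists and satisfies $\|d\|\le\kappa't\le1$, where $\kappa':=\sqrt n\,\kappa$. Consequently $r_J(z+d)\le\frac t2+\frac L2(\kappa't)^2$. Applying (3.4) with $y=z+d$ and dividing by $t$, we obtain

$$
1\le\frac12+\eta L\kappa'+\frac12\Big(L+\frac1\tau\Big)\kappa'^2t.
$$

By (3.8), this is impossible for small $\bar\epsilon$. The proof of Theorem 3.2 now applies unchanged. $\square$

### 3.4 Modified method with lifting strategy

The working set can be avoided altogether if more is asked of the solver. Smooth liftings of the complementarity set were introduced by Stein [19]. We use a quadratic lifting of the larger set $Q:=\{(a,b)\mid\min\{a,b\}\le0\}$, namely

$$
a(u,v):=u(u-2v),\qquad b(u,v):=v(v-2u),\qquad u,v\ge0.
$$

The map $(a,b)$ takes values in $Q$ and vanishes only at the origin. It sends the segment from $(1,0)$ to $(0,1)$ to a path in $Q\setminus\{0\}$ with the same endpoints. This path meets every ray of $Q$, so by homogeneity the map is onto $Q$.

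Writing $a_i=a(u_i,v_i)$ and $b_i=b(u_i,v_i)$, consider

$$
\begin{aligned}
\min\quad&\eta f(z)+s\\
\text{s.t.}\quad&g(z)\le s\mathbf 1,\quad\pm h(z)\le s\mathbf 1,\quad-G(z)\le s\mathbf 1,\quad-H(z)\le s\mathbf 1,\\
&\pm(G_i(z)-a_i)\le s,\quad\pm(H_i(z)-b_i)\le s\qquad(i=1,\dots,m),\\
&u\ge0,\quad v\ge0.
\end{aligned}\tag{3.10}
$$

This $C^2$ program has $n+2m+1$ variables. It satisfies the MFCQ everywhere: increase all $u_i$ and $v_i$, and increase $s$ fast enough. Hence the multiplier set at a KKT point is compact and convex.

A *second-order point* is a KKT point at which, for every critical direction, the Hessian of the Lagrangian is nonnegative in that direction for some multiplier. Under the MFCQ, every local minimizer is a second-order point [2, 4].

Any $w$ gives a feasible point with $z=w$ and $s=r(w)$. For $i\in I(w)$, take $u_i=\max\{G_i(w),0\}^{1/2}$ and $v_i=0$. For $i\notin I(w)$, take $u_i=0$ and $v_i=\max\{H_i(w),0\}^{1/2}$.

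**Algorithm C.** At iteration $k$, find $z^k$ with $r(z^k)\le\epsilon_k$. With $\eta=\epsilon_k^{1/2}$, compute a second-order point of (3.10) whose value is at most $\eta f(z^k)+r(z^k)$, and call its $z$-component $\hat z^k$. Stop if $s=0$. If $s>0$, or if no such point exists, go to the next iteration.

Call a branch $I$ *compatible* with $(u,v)$ if $b_i\le0$ for $i\in I$ and $a_i\le0$ for $i\notin I$. A compatible branch always exists, and feasibility in (3.10) gives $c^I(z)\le s\mathbf 1$ for it.

**Lemma 3.3** *At a second-order point of (3.10), every compatible branch $I$ has a vector $\lambda\in\Delta$ with*

$$
\eta\nabla f(z)+\nabla c^I(z)\lambda=0,\qquad\lambda^Tc^I(z)=s=r_I(z).\tag{3.11}
$$

*Proof:* For a multiplier vector, let $\xi_i$ be the multiplier of $G_i-a_i\le s$ minus that of $a_i-G_i\le s$. Define $\zeta_i$ in the same way from $H_i-b_i$. Stationarity in $(u_i,v_i)$ says that

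$$
\xi_i(v_i-u_i)+\zeta_iv_i\ge0,\qquad\xi_iu_i+\zeta_i(u_i-v_i)\ge0,\tag{3.12}
$$

with equality in the first relation if $u_i>0$, and in the second if $v_i>0$. We claim that some multiplier vector satisfies

$$
\xi_i=0,\ \ \zeta_i\ge0,\ \ \zeta_ib_i=0\quad(i\in I),\qquad\zeta_i=0,\ \ \xi_i\ge0,\ \ \xi_ia_i=0\quad(i\notin I).\tag{3.13}
$$

If $u_i,v_i>0$, then (3.12) is a linear system with determinant $-(u_i-v_i)^2-u_iv_i<0$, so $\xi_i=\zeta_i=0$. If $u_i>0=v_i$, then $a_i>0=b_i$. Hence $i\in I$, and (3.12) gives $\xi_i=0$ and $\zeta_i\ge0$. The case $v_i>0=u_i$ is symmetric. So every multiplier satisfies (3.13) outside $Z:=\{i\mid u_i=v_i=0\}$.

Let $\Lambda$ be the compact convex set of all vectors $(\xi_i,\zeta_i)_{i\in Z}$ arising from multipliers. Let $\mathcal C$ be the convex cone of vectors $\pi=(a_i',b_i')_{i\in Z}$ with $b_i'\le0$ for $i\in I$ and $a_i'\le0$ for $i\notin I$.

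Since the lifting is onto $Q$, each $\pi\in\mathcal C$ is the image of some $(u_i',v_i')_{i\in Z}\ge0$. The direction with these components, and all others zero, is critical. The Hessian of the Lagrangian takes the value $-2\sum_{i\in Z}(\xi_ia_i'+\zeta_ib_i')$ on it. Thus every $\pi\in\mathcal C$ has a nonpositive inner product with some element of $\Lambda$.

If $\Lambda$ were disjoint from the polar cone $\mathcal C^\circ$, strict separation would give $\pi\in\mathcal C$ with a positive inner product with all of $\Lambda$. Hence $\Lambda$ meets $\mathcal C^\circ$. This is (3.13) on $Z$, and the claim follows.

Using this multiplier vector, define $\lambda$ as follows. The components $g_l,\pm h_l,-G_i,-H_i$ of $c^I$ receive their own multipliers. The component $H_i$ $(i\in I)$ receives $\zeta_i$, and $G_i$ $(i\notin I)$ receives $\xi_i$. By (3.13) and complementary slackness, each component with positive weight equals $s$.

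Stationarity in $s$ shows that these weights have sum at most one. The sum equals one if $s>0$, because two opposite constraints cannot then both be active. Assign any remaining weight to the zero component. Then $\lambda\in\Delta$ and $\lambda^Tc^I(z)=s$. Together with $c^I(z)\le s\mathbf 1$, this gives $s=r_I(z)$. Stationarity in $z$ gives the first equation of (3.11). $\square$

If $s=0$, then $z\in\mathcal F$, $G(z)=(a_i)$ and $H(z)=(b_i)$. Every branch through $z$ is then compatible. By Lemma 3.3, Algorithm C stops only at piecewise stationary points.

**Theorem 3.5** *Suppose that the points $z^k$ lie in a compact set $K_0$, that $f+Mr$ has bounded level sets for some $M>0$, and that the piecewise error bound holds at every point of $\mathcal F$. Then there is $\bar\epsilon>0$, depending only on (P), $K_0$ and $M$, such that Algorithm C stops at a B-stationary point no later than the first iteration with $\epsilon_k\le\bar\epsilon$.*

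*Proof:* Let $\eta\le\min\{1,1/M\}$. A feasible point of (3.10) with value at most $\eta f(z^k)+r(z^k)$ satisfies

$$
r(z)\le s,\qquad f(z)+s/\eta\le1+\max\nolimits_{K_0}f.
$$

So $z$ lies in a fixed compact level set $K$ of $f+Mr$, and $s\le C'\eta$ for a constant $C'$. The variables $(u,v)$ are bounded too, because the lifting is homogeneous and vanishes only at the origin. Thus a global minimizer exists, and it is an allowed output.

Consider any allowed output and a compatible branch $I$, with $\lambda$ as in (3.11). Let $L$ be as in Lemma 3.2. For small $\bar\epsilon$, Lemma 2.1 gives $\bar z\in\mathcal F_I$ with $\|\bar z-z\|\le\kappa s\le1$. Therefore

$$
0\ge\lambda^Tc^I(\bar z)\ge s-\eta\nabla f(z)^T(\bar z-z)-\tfrac L2\kappa^2s^2\ge s\Big(1-\eta L\kappa-\tfrac L2\kappa^2C'\eta\Big).
$$

The last factor is positive for small $\bar\epsilon$, so $s=0$. $\square$

## 4 Further Discussions

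### 4.1 Branch programs do not suffice

The methods of [11, 14] look for the final point by minimizing $f$ on a branch or on an intersection of branches. The next example shows that some extra assumption on the solver is then unavoidable.

Let $z=(x,y,w)\in\Re^3$, $G=x$ and $H=y$, and impose $x\le1$, $y\le1$ and $|w|\le1$. Put

$$
\chi(w):=\exp(-w^{-2}),\qquad\varphi(w):=\chi(w)\sin(3w^{-2}),
$$

both extended by zero at $w=0$, and let

$$
f(z):=\tfrac12\big(x-y+\varphi(w)\big)^2+\tfrac12\chi(w)^2-xyw.
$$

The data are $C^\infty$, the feasible set is compact, and the MPCC-LICQ holds everywhere on it.

**Proposition 4.1** (i) *The origin is the only B-stationary point. For small $\epsilon$, problem $(P_\epsilon)$ has a global minimizer $z^\epsilon$, and these points converge to the origin in an asymptotically weakly nondegenerate way.*

(ii) *Each of the three programs obtained by imposing $y=0$, $x=0$, or $x=y=0$ has strict local minimizers that are not B-stationary and whose objective values tend to the optimal value $0$.*

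*Proof:* (i) The function $\psi:=\frac12\chi^2$ has $\psi'=2w^{-3}\chi^2$ and $\psi''=(8w^{-6}-6w^{-4})\chi^2$. So it is strictly convex on $[-1,1]$. On $\mathcal F$, with $t=x-y\in[-1,1]$, we have $f=\frac12(t+\varphi(w))^2+\psi(w)$. Stationarity in $t$ forces $t=-\varphi(w)$, and stationarity in $w$ then forces $w=0$. Thus only the origin can be B-stationary. It is the unique global minimizer.

On the feasible set of $(P_\epsilon)$, the term $-xyw$ equals $-\epsilon^2w$. For small $\epsilon$, the minimizer is therefore given by $\psi'(w_\epsilon)=\epsilon^2$, $x-y=-\varphi(w_\epsilon)$ and $xy=\epsilon^2$. Here $w_\epsilon\downarrow0$ and $|\varphi(w_\epsilon)|\le\chi(w_\epsilon)\le\epsilon w_\epsilon^{3/2}$. Hence $x/\epsilon\to1$ and $y/\epsilon\to1$.

(ii) For $w>0$, put $p=w^{-2}$. Then $f(0,0,w)=\frac12\exp(-2p)(1+\sin^23p)$, whose derivative with respect to $p$ is

$$
-\exp(-2p)\,(2\sin3p-\cos3p)(\sin3p-\cos3p).
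$$

At $3p_j=\arctan\frac12+j\pi$, $j\ge1$, this derivative vanishes, and the second derivative is $15\exp(-2p_j)\sin^23p_j>0$. With $w_j=p_j^{-1/2}\in(0,1)$, we have

$$
\nabla f(0,0,w_j)=\big(\varphi(w_j),-\varphi(w_j),0\big),\qquad(-1)^j\varphi(w_j)>0.
$$

So $(0,0,w_j)$ satisfies the second-order sufficient condition on $x=y=0$ for all $j$, on $y=0$ for even $j$, and on $x=0$ for odd $j$. These points are not B-stationary by (i), and their values tend to $0$. $\square$

From any feasible start other than the origin, a solver for one of these programs can therefore return a strictly better, nondegenerate local minimizer that is not B-stationary. A method based on such programs can be kept running forever unless it happens to start one of them at the origin.

All hypotheses of [11, Theorem 3.5] hold here, and the index sets are identified correctly. Yet no continuous descent path on $x=y=0$ leads from $(0,0,w_\epsilon)$ to the origin, since it would have to pass the points $w_j$. In contrast, after the change in Remark 3.1, Algorithms A, B and C all stop at the origin.

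### 4.2 Identification of a nonisolated limit

Some isolation hypothesis is needed in Theorem 3.3(iii), although none is needed for termination. Let $G=z_1$, $H=z_2$ and $f\equiv0$, so that every feasible point of $(P_\epsilon)$ is a global minimizer. Suppose that a deterministic rule reads $z^0,\dots,z^k$ and eventually returns the index sets of the limit, for every convergent sequence of such minimizers.

In phase $j=1,2,\dots$, present the points $z^k=(1/j,\,j\epsilon_k^2)$. Continue until the rule declares the index nondegenerate and $\epsilon_k\le1/(j+1)$. Each phase ends, since otherwise the sequence would converge to $(1/j,0)$ and the rule would fail on it. The whole sequence converges to the degenerate point $0$, and the rule errs infinitely often.

Thus asymptotically weak nondegeneracy cannot simply be deleted from [11, Theorem 3.5], whatever identification function is used.

### 4.3 Comparison of the algorithms

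Algorithms A and B need only the error bound and an easily checked second-order condition. Their subproblems contain one block of variables for each stored branch, and up to $2^m$ branches may be stored. Algorithm A solves nothing but nonlinear programs. Algorithm B also solves linear problems with disjunctive constraints, and in return its subproblems grow by at most two blocks per iteration.

Algorithm C has subproblems of linear size, and its iteration bound has no term $2^m$. It needs the piecewise error bound. Its second-order condition is in general combinatorial to verify, although every local minimizer satisfies it.

## 5 Conclusions

Under a local error bound and the boundedness assumptions of Theorem 3.2, finitely many exactly solved regular nonlinear programs yield an exact B-stationary point of (P). The bound on their number is the same for all admissible solver outputs. This removes the MPCC-LICQ, the nondegeneracy condition and Assumptions A1 and A2 from the hybrid approach of [11]. It also removes the MPCC-MFCQ and the sufficient decrease assumption of [14]. The price is a larger subproblem and a second-order test.

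Our bounds count subproblems and say nothing about the cost of solving them, and we have made no numerical tests. We do not know whether the second-order test can be dropped for general $C^2$ data without a finiteness assumption on the solver.
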